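\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\def\M{\textup{\textsf{M}}}
\def\E{\mathrm{E}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\tr{\operatorname{tr}}
\newcommand{\bcov}[1]{\mathrm{bias}_{#1}(\mathrm{cov})}
\newcommand{\blm}[1]{\mathrm{bias}_{#1}(\textsc{lm})}

\begin{document}

\title{Adjusting for a Collider Costs at Most One Observation under Balanced Normal Priors, with Extensions to Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst estimating the effect of $X$ on $Y$ must decide whether to adjust for pretreatment covariates that could be confounders, colliders or instruments. Adjustment can remove bias, create it or amplify it. We bound the average harm it can do, for an arbitrary causal structure among the measured and unmeasured pretreatment variables. The covariates are fixed in advance, and the effects of the pretreatment variables on $X$ and on $Y$ are drawn independently from a prior. The prior is called \textit{balanced} if the two vectors of effects have proportional second moments. The \textit{effective sample size} of an analysis is the reciprocal of its scaled mean squared bias. For a balanced prior with centered normal effects on $X$ and a fixed noise variance, we prove that linear regression adjustment for $k$ more covariates lowers the effective sample size by at most $k$. This bound is sharp, and equals the price of $k$ useless covariates in a randomized experiment. For every balanced prior, including priors for binary variables, the same bound holds for a variance-weighted mean square. If the prior is out of balance by a factor $r$, adjustment for any number of covariates multiplies the mean squared bias on the covariance scale by at most $[1-\{(r-1)/(r+1)\}^4]^{-1}$, which is also sharp.\\

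{\it Key words}: Bias amplification; Collider bias; Effective sample size; M-bias; Pretreatment criterion.
\end{abstract}

\section{Introduction}

A \textit{collider} is a common effect of two variables, and adjusting for it can make them associated. If one of the two is a cause of an exposure $X$ and the other is a cause of an outcome $Y$, the estimated effect of $X$ on $Y$ is distorted. This distortion, called \M-bias, can occur even when the collider was measured before the exposure. A covariate that mainly predicts the exposure poses a second danger, because adjusting for it amplifies whatever bias remains (Pearl, 2010; Ding et al., 2017).

These dangers are the main objections to the \textit{pretreatment criterion}, the advice to adjust for every available baseline covariate (Rosenbaum, 2002; Rubin, 2009). Its critics would select covariates using causal knowledge (Pearl, 2009; VanderWeele and Shpitser, 2011). Both sides accept that adjustment can do harm. They disagree about whether the harm is large enough to matter to an analyst who does not know the true structure, and who probably faces confounding, collider bias and amplification together.

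Quantitative work on this question has mostly examined one small structure at a time. Greenland (2003) compares collider bias with confounding in simple binary models, and Liu et al.\ (2012) study \M-bias by simulation. Nguyen et al.\ (2019) obtain exact formulas and signs for binary structures with one collider and no confounding, and they leave the combination of the two biases as an open direction. The closest work to ours is that of Ding and Miratrix (2015). They allow one covariate to be both a collider and a confounder in a five-variable linear model, and find that adjustment is better on most of the parameter regions they examine. For larger structures there are methods to choose good adjustment sets, but these take the causal diagram as given (Henckel et al., 2022; Rutsch et al., 2025).

We start from a feature of the formulas of Nguyen et al.\ (2019). On the covariance scale, \M-bias is the product of an effect on $X$, an effect on $Y$, and a middle term that involves only the collider and its causes. In a general structure the middle term becomes a matrix. We leave this matrix arbitrary and average over the two sets of effects. Random effects of this kind have been used to study confounding by Altonji et al.\ (2005) and Janzing and Sch\"olkopf (2018). Our key assumption, \textit{balance}, says that the analyst cannot tell in advance which variables matter more for the exposure and which matter more for the outcome.

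The main result is that, under a balanced normal prior, each prespecified covariate costs at most one unit of effective sample size. It holds for any number of colliders and unmeasured causes, for any strengths and interactions of the arrows among them, and with amplification included. In this sense no observational study is penalized more for adjusting than a randomized experiment is. We also give versions for binary variables, and we find the exact worst-case price of imbalance on the covariance scale. That price is of fourth order in the imbalance. We know of no earlier bound on the average harm of adjustment that holds for every pretreatment structure.

Section \ref{sec:notation} defines the measures of bias and the priors. Section \ref{sec:normal} gives the magnitude and direction of bias under normal priors. Section \ref{sec:general} treats binary variables and unbalanced priors, and Section \ref{sec:discussion} discusses the scope of the results. All proofs are collected in the Appendix.

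\section{Notation, definitions and terms}\label{sec:notation}

Let $U$ be the vector of all pretreatment variables, measured or not. Its causal diagram and its distribution are arbitrary. Let $\varphi=\varphi(U)$ be a finite vector of \textit{features}, which may include measured covariates, unmeasured variables and their interactions. Let $Y_0$ be the outcome in the absence of exposure. All variables have finite variance, and
\begin{equation}\label{eq:model}
\E(X\mid U)=a_0+a^\top\varphi,\qquad \E(Y_0\mid U,X)=b_0+b^\top\varphi,\qquad \sigma^2=\E\{\mathrm{var}(X\mid U)\}.
\end{equation}
We call $a$ and $b$ the \textit{effects} on the exposure and on the outcome. If $U$ consists of finitely many binary variables and $\varphi$ lists all their products, (\ref{eq:model}) requires only that $U$ contain all confounders.

We compare two analyses. Analysis 0 adjusts for a list of covariates, possibly empty. Analysis 1 adjusts for the same list and for $k\geq1$ more covariates. A covariate is any function of $U$. Adjustment is by least squares with an intercept, and the regression need not be correctly specified. Pooling over the $k+1$ strata of a categorical variable is the case of $k$ indicator covariates.

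Write $R_jZ$ for the population residual of a variable $Z$ on the covariates of analysis $j$, and put
$$\Sigma_j=\mathrm{cov}(R_j\varphi),\qquad v_j=\mathrm{var}(R_jX).$$
Bias on the covariance scale and on the linear regression scale are defined by
$$\bcov{j}=\mathrm{cov}(R_jX,R_jY_0),\qquad \blm{j}=\bcov{j}/v_j .$$
If $Y=Y_0+\tau X$, then $\blm{j}$ is the regression coefficient of $X$ minus $\tau$. If $X$ is binary and the covariates are stratum indicators, the effect need not be constant: $\blm{j}$ is then the coefficient minus a weighted average of the stratum-specific effects among the exposed. Both measures combine confounding and collider bias, and the second also includes amplification through $v_j$. We assume that $v_1>0$. We also assume that $\Sigma_1\neq0$, since otherwise analysis 1 is unbiased.

A \textit{prior} is a probability distribution for the mechanisms that generate $X$ and $Y_0$. It can be read as an analyst's uncertainty, or as a collection of studies carried out in one population. \textit{The distribution of $U$ and the two lists of covariates are held fixed.} We write $\EE$ and $\PP$ for averages and probabilities under the prior, and $P\preceq Q$ when $Q-P$ is positive semidefinite.

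For $r\geq1$, a prior is \textit{$r$-balanced} if $b$ is independent of $(a,\sigma^2)$, $\EE\sigma^2$ is finite, $K=\EE(aa^\top)$ is finite and nonsingular, and
$$\gamma^2K\preceq\EE(bb^\top)\preceq r^2\gamma^2K$$
for a constant $\gamma>0$, which converts units of $X$ to units of $Y$. When the components of each effect vector are centered and uncorrelated, the smallest valid $r$ is the ratio of the largest to the smallest value of $\mathrm{sd}(b_i)/\mathrm{sd}(a_i)$. For example, $r=4$ allows the belief that some causes act twice as strongly on $Y$ as on $X$ while others act half as strongly. Certainty that the structure is an \M{} corresponds to $r=\infty$.

A prior is \textit{balanced} if $r=1$. It is \textit{balanced normal} if, in addition, $a\sim N(0,K)$ and $\sigma^2\geq0$ is constant. Under a balanced normal prior $U$ and $Y_0$ may be binary, but $X$ may not.

Finally, the \textit{effective sample size} of analysis $j$ is
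$$\nu_j=\frac{\gamma^2}{\EE\{\blm{j}^2\}},$$
taken to be zero if the denominator is infinite. To see the reason for the name, consider an experiment that assigns independent normal doses to $n$ subjects, with error variance $\gamma^2$ times the dose variance. Its least squares slope has mean squared error $\gamma^2/(n-3)$. An infinitely large observational study with effective sample size $\nu$ is therefore as accurate as such an experiment with $\nu+3$ subjects. Meng (2018) uses a similar device for biased surveys.

\section{Bias due to linear regression adjustment under balanced normal priors}\label{sec:normal}

\subsection{The magnitude of bias in a single analysis}

A much debated example concerns smoking ($X$), lung disease ($Y$) and seat belt use (see Ding and Miratrix, 2015). Seat belt use reflects several unmeasured attitudes. It is a collider if smoking and disease depend on different attitudes, and a proxy for a confounder if they depend on the same ones. Under a balanced normal prior every attitude affects smoking to an unknown degree, and the covariate can play both roles at once. The first theorem gives the resulting bias in any structure.

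\begin{theorem}[Linear regression bias distribution theorem]\label{thm:law}
Under a balanced normal prior,
$$\EE\{\blm{j}^2\}=\frac{\gamma^2}{2}\left\{\EE(v_j)\,\EE(1/v_j)-1\right\}.$$
If $b$ is also centered normal, then $\blm{j}$ has the same distribution as
$$\gamma\,\frac{v_j'-v_j}{2\sqrt{v_jv_j'}},$$
where $v_j'$ is an independent copy of $v_j$.
\end{theorem}

Thus the causal structure matters only through the prior variability of the residual variance of the exposure. When $v_j$ is chi-squared, the second statement reduces to a known relation between the $t$ and $F$ distributions (Cacoullos, 1965).

\subsection{The change in magnitude due to adjustment}

The next theorem is the main result of the paper.

\begin{theorem}[One-observation-per-covariate theorem]\label{thm:main}
Under a balanced normal prior, for every distribution of $U$ and every choice of covariates,
$$\nu_1\geq\nu_0-k.$$
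For every $k$ there are structures in which equality holds.
\end{theorem}

Suppose, for illustration, that the crude analysis has root mean squared bias $0.05\gamma$, so that $\nu_0=400$. An opponent who knows the prior may design the pretreatment structure and pick 20 covariates, all of them colliders if desired. Adjusting for these covariates leaves $\nu_1\geq380$, so the root mean squared bias rises by less than 3\%. The possible gain has no such limit, since covariates that span the features remove the bias altogether.

Theorem \ref{thm:main} has three corollaries.

\begin{corollary}[Pretreatment criterion corollary]\label{cor:oracle}
Under a balanced normal prior, adjusting for all of $k$ available covariates gives an effective sample size at most $k$ below that of the best fixed subset of them.
\end{corollary}

The best subset may be chosen with full knowledge of the diagram and distribution of $U$, including its unmeasured components. That knowledge is therefore worth at most $k$ observations for the purpose of discarding covariates.

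The effects on $X$ and $Y$ may also be systematically aligned, as in confounding by indication.

\begin{corollary}[Correlated effects corollary]\label{cor:corr}
The inequality $\nu_1\geq\nu_0-k$ also holds if $b=\delta a+b'$, where $\delta$ is any constant, $\EE b'=0$, and $(a,b')$ has a balanced normal prior with constant $\gamma$.
\end{corollary}

The last corollary includes sampling error as well as bias.

\begin{corollary}[Finite sample corollary]\label{cor:finite}
Let the exposures of $n\geq k+3$ subjects form a vector $x\sim N(0,\Gamma)$, with $\Gamma$ positive definite. Let $y=\tau x+e$, where $e$ is independent of $x$ and $\EE(ee^\top)=\gamma^2\Gamma$. Let $\hat\tau_0$ be the least squares slope with an intercept, and $\hat\tau_1$ the slope after adjusting for $k$ further fixed columns. Then
$$\frac{\gamma^2}{\EE(\hat\tau_1-\tau)^2}\geq\frac{\gamma^2}{\EE(\hat\tau_0-\tau)^2}-k.$$
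Equality holds if $\Gamma=I$ and the intercept and the $k$ columns are linearly independent.
\end{corollary}

The matrix $\Gamma$ can represent shared causes with random effects, as well as spatial or network dependence. The case $\Gamma=I$ is a randomized experiment with irrelevant covariates, where the loss from adjustment is classical (see Cox and McCullagh, 1982). The corollary says that this familiar case is the worst one.

\subsection{The direction of the change due to adjustment}

In an exact \M{} structure the crude bias is zero, so adjustment can only move the estimate away from the truth. Under a balanced normal prior the tendency on the covariance scale is the reverse.

\begin{theorem}[Direction theorem]\label{thm:direction}
Under a balanced normal prior with $b$ centered normal, if $\Sigma_1\neq\Sigma_0$, then
$$\PP\{\bcov{1}\textup{ lies strictly between }0\textup{ and }\bcov{0}\}\geq\tfrac12 .$$
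\end{theorem}

In other words, at least half of the time adjustment moves the covariance toward the truth without overshooting it, whatever the structure.

\section{Bias due to linear regression adjustment for binary variables and general priors}\label{sec:general}

This section drops normality. The variables may all be binary, the effects may all be positive, and most effects may be exactly zero in any one study.

The following example is worth keeping in mind. There are $d\geq2$ independent fair binary causes, and the covariate is their sum. The exposure copies one cause chosen at random, and $Y_0$ copies a cause chosen independently in the same way. This prior is balanced with $\gamma=1$. With probability $1-1/d$ the two causes differ and we have an exact \M{} structure: the crude analysis is unbiased and $\blm{1}=-1/(d-1)$. With probability $1/d$ the causes coincide, and both analyses have bias 1. Hence $\nu_0=d$ and $\nu_1=d-1$. Adjustment is harmful in most of these studies and helpful in none, yet its total cost is exactly one observation.

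\subsection{Bias on the covariance scale}

From now on we put
$$t=\frac{r-1}{r+1}.$$
The covariance scale leaves out amplification, so it compares the bias that adjustment creates directly with the bias that it removes.

\begin{theorem}[Covariance scale theorem]\label{thm:cov}
Under any $r$-balanced prior, and for any number of covariates,
$$\EE\{\bcov{1}^2\}\leq\frac{\EE\{\bcov{0}^2\}}{1-t^4}.$$
For every $r>1$, equality holds in a structure with binary $X$ and $Y_0$, two binary causes, and one collider equal to their sum.
\end{theorem}

When $r=1$, adjustment never increases the mean squared bias on this scale. Moreover, the conclusion changes very slowly as balance fails, as Table \ref{tab:r} shows. An analyst who believes that the relative strengths of causes differ by a factor of two in either direction ($r=4$) risks an increase of about 7\%.

\begin{table}[h]
\centering
\caption{Largest possible ratio of adjusted to crude root mean squared bias on the covariance scale}\label{tab:r}
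\begin{tabular}{lccccc}
\hline
imbalance $r$ & 1 & 2 & 4 & 9 & 25\\
ratio $(1-t^4)^{-1/2}$ & 1 & 1.006 & 1.072 & 1.301 & 1.910\\
\hline
\end{tabular}
\end{table}

\subsection{Bias on the linear regression scale}

A general prior may give some probability to studies in which the covariates almost determine the exposure. Such studies can dominate $\EE\{\blm{1}^2\}$, although they carry little information. One remedy is to weight each study's bias by the residual variance of its exposure, as pooled least squares would. This gives the \textit{weighted effective sample size}
$$\tilde\nu_j=\frac{\gamma^2}{\EE\left[\{(v_j/\EE v_j)\,\blm{j}\}^2\right]}=\frac{\gamma^2(\EE v_j)^2}{\EE\{\bcov{j}^2\}}.$$
It equals $\nu_j$ when $v_j$ is constant. It has the form of the information in an estimating equation (Godambe, 1960), and under balance it is a trace ratio of the kind used by Satterthwaite (1946) and Clifford et al.\ (1989).

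\begin{theorem}[Weighted linear regression theorem]\label{thm:weighted}
Under any $r$-balanced prior,
$$(1-t^4)\,\tilde\nu_0\leq\tilde\nu_1+k+2t^2\sqrt{k\tilde\nu_1}.$$
In particular, $\tilde\nu_1\geq\tilde\nu_0-k$ under any balanced prior.
\end{theorem}

The example at the start of this section attains the last bound with $k=1$.

A second remedy is to assume that the covariates leave part of the exposure unexplained. The next theorem does so and needs no weights. It requires $v_0$ to be constant, which holds when analysis 0 is crude and $X$ is binary with a given prevalence.

\begin{theorem}[Binary exposure theorem]\label{thm:binary}
Suppose that the prior is $r$-balanced, $v_0$ is constant, and $v_1\geq\omega v_0$ with probability one, where $0<\omega\leq1$. Put $L=(1+\omega)/\omega^2$.
\begin{enumerate}
\item[(a)] If $\EE(z^\top a)^4\leq\beta\{\EE(z^\top a)^2\}^2$ for every vector $z$, then
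$$\frac{\nu_0}{\nu_1}\leq\frac{1+t^2w+w^2/4}{1-t^4},\qquad\text{where } w=L\beta\sqrt{\frac{k}{(1-t^4)\nu_0}}.$$
\item[(b)] If $r=1$, the components of $a$ are independent and centered with kurtosis at most 3, and $\nu_0\geq L^2$, then
$$\nu_1\geq\nu_0-kL^2/4.$$
\end{enumerate}
\end{theorem}

Part (a) shows that, for fixed $\omega$ and $\beta$, Table \ref{tab:r} also gives the approximate worst case for regression coefficients when $k$ is small relative to $\nu_0$. Part (b) covers, for example, effects of given sizes with independent random signs. If the covariates explain at most 20\% of the variance of a binary exposure and $\nu_0\geq8$, each covariate then costs less than two observations. The bound on the cost tends to one observation as $\omega$ tends to 1.

\subsection{An extension to many exposures and outcomes without a prior}

A related bound applies to any fixed set of variables, such as the traits in a biobank. If none of the traits affects another, each covariance between two of them is a bias.

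\begin{theorem}[Many-traits theorem]\label{thm:traits}
Let $Z_1,\ldots,Z_n$ have variance 1, and let $RZ_i$ be the residual of $Z_i$ on any $k$ covariates. Then
$$\sum_{i\neq l}\mathrm{cov}(RZ_i,RZ_l)^2\leq\sum_{i\neq l}\mathrm{cov}(Z_i,Z_l)^2+k.$$
\end{theorem}

Each covariate can thus add at most one unit of squared bias, to be shared among all $n(n-1)$ ordered pairs. For uncorrelated traits this is close to the inequalities of Tosh et al.\ (2021) on how many variables can be strongly related to a given one. The theorem shows that confounding among the traits does not enlarge the allowance.

\section{Discussion}\label{sec:discussion}

We have bounded the average harm of covariate adjustment without restricting the causal structure of the pretreatment variables. The results support the pretreatment criterion in a specific situation: the covariates are prespecified, they are few relative to the effective sample size, and the analyst cannot sharply separate the causes of the exposure from those of the outcome. In that situation the existence of colliders, however many and however strongly determined, adds little to the mean squared bias in the senses made precise above.

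The results also show where the critics of the criterion are right. The factor in Theorem \ref{thm:cov} is attained, and it tends to infinity with $r$. Strong knowledge that certain causes act only on the exposure or only on the outcome should therefore be used. The bounds are also averages, and they do not protect an individual study.

Prespecification is essential as well. Suppose that $\Sigma_0=I_d$ with $d\geq3$, that $\sigma^2=0$, and that $a$ and $b$ are independent standard normal vectors, so that $\nu_0=d-2$. Adjusting for the single covariate $(a+b)^\top\varphi$ gives $\blm{1}=-1$ in almost every study. A covariate constructed from, or selected for, its associations with $X$ and $Y$ can thus be far more harmful than one fixed in advance.

Several questions remain. We have treated least squares adjustment, including pooling over strata, but not restriction to one stratum, inverse probability weighting or logistic regression. The constant 1 for the unweighted effective sample size is proved only for normal effects on the exposure, and we do not claim that the constants in Theorem \ref{thm:binary} are the best possible. It would also be useful to know whether Theorem \ref{thm:main} has a counterpart for the probability that bias exceeds a given tolerance.

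\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Altonji, J. G., Elder, T. E. and Taber, C. R. (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. \textit{Journal of Political Economy} 113, 151--184.

Cacoullos, T. (1965). A relation between $t$ and $F$-distributions. \textit{Journal of the American Statistical Association} 60, 528--531.

Clifford, P., Richardson, S. and H\'emon, D. (1989). Assessing the significance of the correlation between two spatial processes. \textit{Biometrics} 45, 123--134.

Cox, D. R. and McCullagh, P. (1982). Some aspects of analysis of covariance. \textit{Biometrics} 38, 541--561.

Ding, P. and Miratrix, L. W. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. \textit{Journal of Causal Inference} 3, 41--57.

Ding, P., VanderWeele, T. J. and Robins, J. M. (2017). Instrumental variables as bias amplifiers with general outcome and confounding. \textit{Biometrika} 104, 291--302.

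Ernst, P. A., Shepp, L. A. and Wyner, A. J. (2017). Yule's ``nonsense correlation'' solved! \textit{Annals of Statistics} 45, 1789--1809.

Fujii, M., Izumino, S., Nakamoto, R. and Seo, Y. (1997). Operator inequalities related to Cauchy--Schwarz and H\"older--McCarthy inequalities. \textit{Nihonkai Mathematical Journal} 8, 117--122.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. \textit{Annals of Mathematical Statistics} 31, 1208--1211.

Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. \textit{Epidemiology} 14, 300--306.

Henckel, L., Perkovi\'c, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \textit{Journal of the Royal Statistical Society B} 84, 579--599.

Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \textit{Journal of Causal Inference} 6(1).

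Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \textit{Pacific Journal of Mathematics} 13, 1251--1279.

Liu, W., Brookhart, M. A., Schneeweiss, S., Mi, X. and Setoguchi, S. (2012). Implications of M bias in epidemiologic studies: a simulation study. \textit{American Journal of Epidemiology} 176, 938--948.

Meng, X.-L. (2018). Statistical paradises and paradoxes in big data (I). \textit{Annals of Applied Statistics} 12, 685--726.

Nguyen, T. Q., Dafoe, A. and Ogburn, E. L. (2019). The magnitude and direction of collider bias for binary variables. \textit{Epidemiologic Methods} 8(1). arXiv:1609.00606.

Pearl, J. (2009). Remarks on the method of propensity score. \textit{Statistics in Medicine} 28, 1415--1416.

Pearl, J. (2010). On a class of bias-amplifying variables that endanger effect estimates. \textit{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}. arXiv:1203.3503.

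Rosenbaum, P. R. (2002). \textit{Observational Studies}, 2nd ed. Springer.

Rubin, D. B. (2009). Should observational studies be designed to allow lack of balance in covariate distributions across treatment groups? \textit{Statistics in Medicine} 28, 1420--1423.

Rutsch, N., Magliacane, S. and van der Pas, S. (2025). Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869.

Satterthwaite, F. E. (1946). An approximate distribution of estimates of variance components. \textit{Biometrics Bulletin} 2, 110--114.

Tosh, C., Greengard, P., Goodrich, B., Gelman, A., Vehtari, A. and Hsu, D. (2021). The piranha problem: large effects swimming in a small pond. arXiv:2105.13445.

VanderWeele, T. J. and Shpitser, I. (2011). A new criterion for confounder selection. \textit{Biometrics} 67, 1406--1413.

\endgroup

\newpage
\section*{Appendix}

Four lemmas come first, followed by the proofs of the theorems and corollaries in order. Throughout, $\Delta=\Sigma_0-\Sigma_1$.

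\begin{lemma}\label{lm:forms}
Under (\ref{eq:model}), $\bcov{j}=a^\top\Sigma_jb$ and $v_j=\sigma^2+a^\top\Sigma_ja$. The matrix $\Delta$ is positive semidefinite and has rank at most $k$.
\end{lemma}

\begin{proof}
Write $X=a_0+a^\top\varphi+\varepsilon$ and $Y_0=b_0+b^\top\varphi+\varepsilon'$. Then $\varepsilon$ is orthogonal to every square-integrable function of $U$, and $\varepsilon'$ to every such function of $(U,X)$. Hence $R_jX=a^\top R_j\varphi+\varepsilon$ and $R_jY_0=b^\top R_j\varphi+\varepsilon'$, which gives both formulas.

Let $C_1,\ldots,C_k$ be the added covariates. The components of $R_0\varphi-R_1\varphi$ lie in the span of $R_0C_1,\ldots,R_0C_k$, and they are orthogonal to the components of $R_1\varphi$. So $\Delta=\mathrm{cov}(R_0\varphi-R_1\varphi)$, a positive semidefinite matrix of rank at most $k$.
\end{proof}

The next lemma is the main step toward Theorem \ref{thm:main}. In that proof, $D(\lambda)$ will be the rate at which the effective sample size grows when an eigenvalue $\lambda$ is added to the spectrum of $\Sigma_j$. We bound it by comparison with the case of equal eigenvalues, using a single-crossing argument in the style of Karlin and Novikoff (1963).

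\begin{lemma}\label{lm:key}
Let $\sigma^2>0$, and let $\rho$ be a nonzero finite positive measure supported on finitely many points of $(0,\infty)$. Put
$$\psi(s)=\sigma^2s+\frac12\int\log(1+2s\lambda)\,\rho(d\lambda),\qquad m=\psi'(0),\qquad h=\left(\int_0^\infty e^{-\psi(s)}ds\right)^{-1}.$$
Then $0<h<m$. If $S$ has density $he^{-\psi(s)}$ on $(0,\infty)$, the function
$$D(\lambda)=\frac{h}{(m-h)^2}\left\{m\,\E\log(1+2\lambda S)-2\lambda\right\}$$
is concave and continuously differentiable on $[0,\infty)$, with $D(0)=0$ and $D\leq1$.
\end{lemma}

\begin{proof}
For $s>0$ we have $\sigma^2s\leq\psi(s)<ms$. Therefore $\sigma^2\leq h<m$, and $S$ has a finite mean. All the claims except $D\leq1$ follow.

Put $\theta=m-h$ and $\psi_*(s)=(m/\theta)\log(1+\theta s)$. Then $\psi_*'(0)=m$ and $\int_0^\infty e^{-\psi_*}=1/(m-\theta)=1/h$. Let $S_*$ have density $he^{-\psi_*}$. We first show that $S$ is stochastically smaller than $S_*$.

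The derivative
$$\psi'(s)=\sigma^2+\int\frac{\rho(d\lambda)}{1/\lambda+2s}$$
is a finite sum $\sum_i1/\ell_i(s)$, where each $\ell_i$ is positive and affine on $[0,\infty)$. By the Cauchy--Schwarz inequality,
$$\frac1{\psi'(s)}=\min\Big\{\sum_ic_i^2\ell_i(s):\ \sum_ic_i=1\Big\}.$$
As a minimum of affine functions, $1/\psi'$ is concave. Since $1/\psi_*'(s)=(1+\theta s)/m$ is affine, $1/\psi'-1/\psi_*'$ is concave, and it vanishes at 0. It is therefore nonnegative up to some point of $[0,\infty]$ and nonpositive afterwards.

It follows that $\psi-\psi_*$, which starts at 0, is first nonincreasing and then nondecreasing. So the difference of densities $he^{-\psi}-he^{-\psi_*}$ is first nonnegative and then nonpositive. Its total integral is zero, and thus its integral over $(0,s)$ is nonnegative for every $s$. This is the stochastic ordering. Consequently, for $x\geq0$,
$$m\,\E\log(1+xS)-x\leq f(x):=m\,\E\log(1+xS_*)-x.$$

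The survival function of $S_*$ is $(1+\theta s)^{-h/\theta}$, so $\log(1+\theta S_*)$ is exponential with mean $\theta/h$. In particular $\E\{1/(1+\theta S_*)\}=h/m$. The function $f$ is concave, and
$$f'(\theta)=m\,\E\frac{S_*}{1+\theta S_*}-1=\frac m\theta\Big(1-\frac hm\Big)-1=0.$$
Its maximum is therefore $f(\theta)=m\theta/h-\theta=\theta^2/h$. Taking $x=2\lambda$ gives $D(\lambda)\leq1$.
\end{proof}

The third lemma controls imbalance. Adjustment can increase the mean squared covariance only because $0\preceq\Sigma_1\preceq\Sigma_0$ does not imply $\Sigma_1^2\preceq\Sigma_0^2$. Kantorovich-type inequalities quantify this failure through the condition numbers of the matrices being squared (Fujii et al., 1997). Here those matrices are arbitrary, and only a weight matrix is controlled.

\begin{lemma}\label{lm:trace}
Let $I\preceq T\preceq r^2I$. For symmetric matrices define $\langle P,Q\rangle=\tr(TPQ)$ and $\|P\|^2=\langle P,P\rangle$. This is an inner product, and for positive semidefinite $P$ and $Q$,
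$$\langle P,Q\rangle\geq-t^2\,\|P\|\,\|Q\|.$$
Consequently, with $x=\|P\|$ and $y=\|Q\|$,
\begin{equation}\label{eq:square}
\|P+Q\|^2\geq x^2+y^2-2t^2xy=(1-t^4)x^2+(y-t^2x)^2.
\end{equation}
If $Q$ has rank at most $k$, then also $\tr Q\leq\sqrt k\,y$.
\end{lemma}

\begin{proof}
Use an orthonormal basis in which $T$ is diagonal, with entries $T_i\in[1,r^2]$. Put $\mu_{il}=(T_i+T_l)/2$ and $g_{il}=\sqrt{T_iT_l}$. Then $\langle P,Q\rangle=\sum_{i,l}\mu_{il}P_{il}Q_{il}$, which is an inner product. We have
$$\frac{1-t^2}{1+t^2}=\frac{2r}{1+r^2}\leq\frac{g_{il}}{\mu_{il}}\leq1,\qquad\text{and hence}\qquad|\mu_{il}-(1+t^2)g_{il}|\leq t^2\mu_{il}.$$
Also $\sum_{i,l}g_{il}P_{il}Q_{il}=\tr(T^{1/2}PT^{1/2}Q)\geq0$, because this is the trace of a product of two positive semidefinite matrices. Therefore
$$\langle P,Q\rangle\geq\sum_{i,l}\{\mu_{il}-(1+t^2)g_{il}\}P_{il}Q_{il}\geq-t^2\sum_{i,l}\mu_{il}|P_{il}Q_{il}|\geq-t^2\|P\|\,\|Q\|,$$
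where the last step is the Cauchy--Schwarz inequality. Expanding $\|P+Q\|^2$ gives (\ref{eq:square}). Finally, $(\tr Q)^2\leq k\tr Q^2\leq ky^2$, since $T\succeq I$.
\end{proof}

The last lemma is a standard consequence of log-majorization. We include a proof for convenience.

\begin{lemma}\label{lm:det}
For positive semidefinite $P$ and $Q$, $\det\{I+(P-Q)^2\}\leq\det\{I+(P+Q)^2\}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $G=P+Q$ is invertible. Then $P-Q=G^{1/2}WG^{1/2}$ with $-I\preceq W\preceq I$. For a symmetric matrix $H$, let $H_{(i)}$ be its $i$th exterior power, so that $\det(I+H^2)=\sum_i\tr H_{(i)}^2$. Exterior powers preserve products and symmetry, and $W_{(i)}^2\preceq I$. Thus
$$\tr(P-Q)_{(i)}^2=\tr(G_{(i)}W_{(i)})^2\leq\tr(G_{(i)}W_{(i)}^2G_{(i)})\leq\tr G_{(i)}^2,$$
where the first inequality uses $\tr N^2\leq\tr(NN^\top)$. Summing over $i$ proves the lemma.
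\end{proof}

\medskip
\noindent\textbf{A normalization.} Replace $\varphi$ by $K^{1/2}\varphi$, replace $a$ and $b$ by $K^{-1/2}a$ and $K^{-1/2}b$, and then divide $Y_0$ by $\gamma$. In the proofs of Theorems \ref{thm:law}--\ref{thm:binary} we may therefore assume that $K=I$, that $\gamma=1$, and that $T=\EE(bb^\top)$ satisfies $I\preceq T\preceq r^2I$. By Lemma \ref{lm:forms} and independence,
\begin{equation}\label{eq:moments}
\EE\{\bcov{j}^2\}=\|\Sigma_j\|^2,\qquad\frac1{\nu_j}=\EE\,\frac{a^\top\Sigma_jT\Sigma_ja}{v_j^2}.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:law}]
Here $T=I$ and $a$ is standard normal. After a rotation, $\Sigma_j$ is diagonal with entries $\lambda_i$, and $v_j=\sigma^2+\sum_i\lambda_ia_i^2$. We use the usual Laplace transform method for ratios of quadratic forms (see, e.g., Ernst et al., 2017). We have $\EE e^{-sv_j}=e^{-\psi(s)}$, where
$$\psi(s)=\sigma^2s+\frac12\sum_i\log(1+2s\lambda_i).$$
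Also $\EE(a_i^2e^{-sv_j})=e^{-\psi(s)}/(1+2s\lambda_i)$, and
$$\psi'(0)-\psi'(s)=2s\sum_i\frac{\lambda_i^2}{1+2s\lambda_i}.$$
By (\ref{eq:moments}), the identity $v^{-2}=\int_0^\infty se^{-sv}ds$ and Tonelli's theorem,
$$\frac1{\nu_j}=\int_0^\infty s\sum_i\frac{\lambda_i^2}{1+2s\lambda_i}\,e^{-\psi(s)}ds=\frac12\int_0^\infty\{\psi'(0)-\psi'(s)\}e^{-\psi(s)}ds.$$
Now $\psi'(0)=\EE v_j$ and $\int_0^\infty e^{-\psi}=\EE(1/v_j)$. Moreover $\int_0^\infty\psi'e^{-\psi}=1$, because $\psi(s)\to\infty$. This proves the first formula, where both sides may be infinite.

Next let $b$ be standard normal. Fix a real $c$ and write $c=(q-1/q)/2$ with $q>0$. The event $\blm{j}>c$ is
$$\sum_i\lambda_i(a_ib_i-ca_i^2)>c\sigma^2.$$
The quadratic form $a_ib_i-ca_i^2$ has eigenvalues $1/(2q)$ and $-q/2$. Rotating each pair $(a_i,b_i)$ gives independent standard normal variables $z_i,z_i'$ for which the event reads
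$$\frac1q\Big(\sigma^2+\sum_i\lambda_iz_i'^2\Big)>q\Big(\sigma^2+\sum_i\lambda_iz_i^2\Big).$$
The two expressions in parentheses are independent copies of $v_j$. Since $(q-1/q)/2$ is increasing in $q$,
$$\PP\{\blm{j}>c\}=\PP\Big(\sqrt{v_j'/v_j}>q\Big)=\PP\bigg(\frac{v_j'-v_j}{2\sqrt{v_jv_j'}}>c\bigg).$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
For $x>0$, let $N_j(x)$ be the number of eigenvalues of $\Sigma_j$ that exceed $x$. This is the largest dimension of a subspace on which $\Sigma_j-xI$ is positive definite. A subspace with this property for $\Sigma_1$ also has it for $\Sigma_0$. Conversely, if a subspace has it for $\Sigma_0$, then its intersection with the kernel of $\Delta$ has it for $\Sigma_1$, and that kernel has codimension at most $k$. We obtain the interlacing inequalities
\begin{equation}\label{eq:interlace}
0\leq N_0(x)-N_1(x)\leq k.
\end{equation}

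Assume first that $\sigma^2>0$. Let $\rho_j$ be the counting measure of the positive eigenvalues of $\Sigma_j$. For $u\in[0,1]$, apply Lemma \ref{lm:key} to the measure $(1-u)\rho_1+u\rho_0$, and call the resulting objects $\psi_u,m_u,h_u,S_u$ and $D_u$. Define
$$n(u)=\frac{2h_u}{m_u-h_u}.$$
By Theorem \ref{thm:law}, $n(0)=\nu_1$ and $n(1)=\nu_0$. It suffices to show that $n'(u)\leq k$.

We may differentiate under the integral defining $h_u$, because $e^{-\psi_u(s)}\leq e^{-\sigma^2s}$ and $|\partial_u\psi_u(s)|$ is at most a constant times $s$. With dots denoting derivatives in $u$,
$$\dot m_u=\int\lambda\,(\rho_0-\rho_1)(d\lambda),\qquad
\dot h_u=h_u^2\int_0^\infty\dot\psi_ue^{-\psi_u}ds=\frac{h_u}2\int\E\log(1+2\lambda S_u)\,(\rho_0-\rho_1)(d\lambda).$$
Hence
$$n'(u)=\frac{2(m_u\dot h_u-h_u\dot m_u)}{(m_u-h_u)^2}=\int D_u(\lambda)\,(\rho_0-\rho_1)(d\lambda)=\int_0^\infty D_u'(x)\{N_0(x)-N_1(x)\}\,dx,$$
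where the last equality uses $D_u(0)=0$. By (\ref{eq:interlace}), the concavity of $D_u$ and Lemma \ref{lm:key},
$$n'(u)\leq k\int_0^\infty\max\{D_u'(x),0\}\,dx=k\sup_{\lambda\geq0}D_u(\lambda)\leq k.$$
This proves the inequality when $\sigma^2>0$.

As $\sigma^2$ decreases to 0, monotone convergence in (\ref{eq:moments}) shows that each $\nu_j$ decreases to its value at $\sigma^2=0$. The inequality therefore holds there too.

For equality, let $\varphi$ consist of $d\geq k+3$ independent fair signs, and take $K=I$ and $\sigma^2=0$. Let analysis 0 be crude, and let analysis 1 adjust for any $k$ linearly independent linear combinations of the signs. Then $v_0\sim\chi^2_d$ and $v_1\sim\chi^2_{d-k}$. Theorem \ref{thm:law} gives $\nu_0=d-2$ and $\nu_1=d-k-2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:oracle}]
For each proper subset, apply Theorem \ref{thm:main} with that subset as analysis 0 and the full list as analysis 1.
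\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:corr}]
Let $\nu_j'$ be the effective sample size with $b'$ in place of $b$. By Lemma \ref{lm:forms},
$$\blm{j}=\delta(1-\sigma^2/v_j)+a^\top\Sigma_jb'/v_j.$$
The second term has mean zero given $a$. So $1/\nu_j=p_j+1/\nu_j'$, where $p_j=(\delta/\gamma)^2\,\EE(1-\sigma^2/v_j)^2$. Since $\sigma^2\leq v_1\leq v_0$, we have $p_1\leq p_0$. The function $f(x)=x/(1+p_0x)$ is increasing on $[0,\infty)$ with slope at most 1. By Theorem \ref{thm:main},
$$\nu_1\geq f(\nu_1')\geq f(\nu_0')-k=\nu_0-k.$$
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:finite}]
Let $Q_j$ be the orthogonal projection that removes the intercept and the covariates of analysis $j$. Then $\hat\tau_j-\tau=x^\top Q_je/x^\top Q_jx$. Also $Q_1\neq0$, and $Q_0-Q_1$ is positive semidefinite with rank at most $k$. These are the conclusions of Lemma \ref{lm:forms} with $a=x$, $b=e$, $K=\Gamma$, $\Sigma_j=Q_j$ and $\sigma^2=0$. The proofs of Theorems \ref{thm:law} and \ref{thm:main} use the model only through those conclusions, so the inequality follows. In the stated case of equality, $x^\top Q_0x\sim\chi^2_{n-1}$ and $x^\top Q_1x\sim\chi^2_{n-k-1}$, and both sides equal $n-k-3$.
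\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:direction}]
Put $\xi=a^\top\Sigma_1b$ and $\eta=a^\top\Delta b$, so that $\bcov{1}=\xi$ and $\bcov{0}=\xi+\eta$. Both $\xi$ and $\eta$ are nonzero with probability one. We must show that they have the same sign with probability at least $1/2$.

For symmetric $H$, conditioning on $a$ gives $\EE\cos(a^\top Hb)=\det(I+H^2)^{-1/2}$. By Lemma \ref{lm:det}, for $s,s'>0$,
$$2\,\EE\{\sin(s\xi)\sin(s'\eta)\}=\det\{I+(s\Sigma_1-s'\Delta)^2\}^{-1/2}-\det\{I+(s\Sigma_1+s'\Delta)^2\}^{-1/2}\geq0.$$
Divide by $ss'$ and integrate over $(0,N)^2$. The integral $\int_0^N\sin(sx)\,ds/s$ is bounded uniformly in $N$ and $x$, and tends to $(\pi/2)\,\mathrm{sign}(x)$ as $N\to\infty$. Dominated convergence gives $\EE\{\mathrm{sign}(\xi)\,\mathrm{sign}(\eta)\}\geq0$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cov}]
Apply (\ref{eq:square}) with $P=\Sigma_1$ and $Q=\Delta$. This gives $\|\Sigma_0\|^2\geq(1-t^4)\|\Sigma_1\|^2$, which is the inequality by (\ref{eq:moments}).

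For equality, let $A$ and $B$ be fair signs with correlation $-(1-t^2)/(1+t^2)$. Take $\varphi=(\sqrt r\,A,\,B)^\top$. Let analysis 0 be crude, and let analysis 1 adjust for $C=A+B$. The variables $(A-B)/2$ and $(A+B)/2$ are uncorrelated, with variances $1/(1+t^2)$ and $t^2/(1+t^2)$. Hence
$$(1+t^2)\Sigma_1=pp^\top,\qquad(1+t^2)\Delta=t^2qq^\top,\qquad p=(\sqrt r,-1)^\top,\quad q=(\sqrt r,1)^\top.$$
Take $a=\epsilon(\pm1,\pm1)^\top$ and $b=\epsilon(\pm1,\pm r)^\top$, with four independent fair signs. For small $\epsilon>0$ and $a_0=b_0=1/2$, (\ref{eq:model}) is satisfied by binary $X$ and $Y_0$ that are independent given $(A,B)$. This prior is $r$-balanced, and $\EE\{\bcov{j}^2\}=\epsilon^4\|\Sigma_j\|^2$ with $T=\mathrm{diag}(1,r^2)$. Direct calculation gives
$$\|pp^\top\|^2=\|qq^\top\|^2=r(r+1)^2,\qquad\langle pp^\top,qq^\top\rangle=-r(r-1)^2=-t^2r(r+1)^2.$$
Therefore $\|\Sigma_0\|^2=(1+t^4-2t^4)\|\Sigma_1\|^2=(1-t^4)\|\Sigma_1\|^2$.
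\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:weighted}]
Put $x=\|\Sigma_1\|>0$ and $y=\|\Delta\|$. By (\ref{eq:moments}), $\EE v_1=\sqrt{\tilde\nu_1}\,x$. By Lemmas \ref{lm:forms} and \ref{lm:trace}, $\EE v_0-\EE v_1=\tr\Delta\leq\sqrt k\,y$. Using (\ref{eq:square}),
$$\tilde\nu_0\leq\frac{(\sqrt{\tilde\nu_1}\,x+\sqrt k\,y)^2}{x^2+y^2-2t^2xy}\leq\frac{\tilde\nu_1+k+2t^2\sqrt{k\tilde\nu_1}}{1-t^4}.$$
The second step is the Cauchy--Schwarz inequality $(c^\top z)^2\leq(c^\top H^{-1}c)(z^\top Hz)$, with $c=(\sqrt{\tilde\nu_1},\sqrt k)^\top$, $z=(x,y)^\top$, and $H$ the $2\times2$ matrix with diagonal entries 1 and off-diagonal entries $-t^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:binary}]
Put $P=\Sigma_1/v_0$, $Q=\Delta/v_0$, $x=\|P\|$, $y=\|Q\|$ and $F_j=1/\nu_j$. Also put $\xi=a^\top PTPa$ and $\zeta=a^\top Qa=1-v_1/v_0$. Then $\EE\xi=x^2$ and $\EE\zeta=\tr Q\leq\sqrt k\,y$. By (\ref{eq:moments}),
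$$F_0=\|P+Q\|^2,\qquad F_1=\EE\{\xi(1-\zeta)^{-2}\}.$$
Since $0\leq\zeta\leq1-\omega$, convexity gives $(1-\zeta)^{-2}\leq1+L\zeta$. Hence
\begin{equation}\label{eq:F1}
F_1\leq x^2+L\,\EE(\xi\zeta).
\end{equation}

\noindent\underline{Part (a)}: Both $\xi$ and $\zeta$ are sums of squares of linear forms in $a$. Applying the Cauchy--Schwarz inequality and the fourth moment condition to each product of two squares gives $\EE(\xi\zeta)\leq\beta\,\EE\xi\,\EE\zeta\leq\beta x^2\sqrt k\,y$.

Let $c=1/(1-t^4)$ and $z=\max(y-t^2x,0)$. Then $y\leq t^2x+z$, and (\ref{eq:square}) gives $x^2\leq c(F_0-z^2)\leq cF_0$. Substituting in (\ref{eq:F1}),
\begin{align*}
F_1&\leq cF_0-cz^2+cF_0L\beta\sqrt k\,\big(t^2\sqrt{cF_0}+z\big)\\
&\leq cF_0\big(1+t^2L\beta\sqrt{ckF_0}+L^2\beta^2kF_0/4\big),
\end{align*}
where the second line maximizes over $z$. Since $w=L\beta\sqrt{ckF_0}$ and $c\geq1$, this is at most $cF_0(1+t^2w+w^2/4)$.

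\medskip
\noindent\underline{Part (b)}: Here $K$ is diagonal, so the normalization keeps the components of $a$ independent. Also $T=I$. Expanding the fourth moments,
$$\EE(\xi\zeta)=\tr P^2\,\tr Q+2\tr(P^2Q)+\sum_i(\EE a_i^4-3)(P^2)_{ii}Q_{ii}\leq x^2\sqrt k\,y+2\tr(P^2Q).$$
We have $F_0=x^2+2\tr(PQ)+y^2\geq x^2$. So the largest eigenvalue of $P$ is at most $x\leq\sqrt{F_0}\leq1/L$. It follows that $LP^2\preceq P$, and thus $L\tr(P^2Q)\leq\tr(PQ)$. By (\ref{eq:F1}),
$$F_1\leq x^2+2\tr(PQ)+Lx^2\sqrt k\,y\leq F_0-y^2+LF_0\sqrt k\,y\leq F_0\big(1+kL^2F_0/4\big).$$
Taking reciprocals and using $1/(1+s)\geq1-s$ gives $\nu_1\geq\nu_0-kL^2/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:traits}]
Let $P_0$ and $P_1$ be the covariance matrices of the $Z_i$ and of their residuals. As in Lemma \ref{lm:forms}, $Q=P_0-P_1$ is positive semidefinite with rank at most $k$. With $s=\tr Q$,
$$\tr P_1^2=\tr P_0^2-2\tr(P_1Q)-\tr Q^2\leq\tr P_0^2-s^2/k.$$
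The squared diagonal entries of $P_0$ sum to $n$. Those of $P_1$ sum to $\sum_i(1-Q_{ii})^2\geq n-2s$. So the sum of the squared off-diagonal entries increases by at most $2s-s^2/k\leq k$.
\end{proof}

\end{document}
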